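\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Psucc}{P_{\mathrm{succ}}}
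\newcommand{\etatr}{\eta_{\mathrm{tr}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hc}{\mathrm{h.c.}}

\title{Quantum Channel Coding at Fixed Input Dimension:\\ Two Messages Are Easy, Three Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the input dimension $d_A$ of a quantum channel and the number $k$ of classical messages, and let the output dimension $d_B$ grow. Ta and Tran approximate the optimal one-shot success probability within $\eps$ by a semidefinite program of order $O(d_B\eps^{-kd_A})$. We ask whether a power of $1/\eps$ is necessary. For two messages it is not: we give an algorithm that is polynomial in the size of the channel and in $\log(1/\eps)$. For every fixed $k\ge3$ and $d_A\ge2$, the same task, with $\eps$ written in binary, is NP-hard, even for entanglement-breaking channels. In particular, three messages and a qubit input suffice for hardness. In this range of $k$ and $d_A$, the best exponent of $1/\eps$ is $\Theta(kd_A)$ under the exponential time hypothesis. Using a recent rank bound for matching matrices, we also show in the same range that every semidefinite formulation in which the channel enters affinely has order $\eps^{-\Omega(kd_A)}$, already for polylogarithmic $d_B$.
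\end{abstract}

\section{Introduction}

Finding the best code for one use of a noisy channel is an optimization problem whose difficulty depends on which parameters grow. For a quantum channel $\Phi$ with input dimension $d_A$ and output dimension $d_B$, let $\Psucc(\Phi,k)$ be the best average probability of recovering one of $k$ equally likely messages. Computing it is NP-hard when $k$ grows, already for classical channels \cite{BF}. It is also NP-hard when $k=2$ and both dimensions grow \cite{DFKR}.

The sum-of-squares hierarchy of Ta and Tran \cite{TT} singles out a third regime. Its error at level $L$ is $O(d_A^2/L^2)$, whatever the output dimension. For fixed $k$ and $d_A$, it therefore reaches error $\eps$ with a semidefinite program (SDP) of order $O(d_B\eps^{-kd_A})$. Neither hardness result applies here. The encoder has boundedly many real parameters, and the decoder is found by convex optimization. One might thus hope to replace the power of $1/\eps$ by a power of $\log(1/\eps)$. We determine when this is possible.

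\paragraph{Our approach and main results.}
The answer changes between two messages and three. For $k=2$ and fixed $d_A$, we compute $\Psucc(\Phi,2)$ and the trace-norm contraction coefficient within $\eps$ in time
\[
 \poly\bigl(|\Phi|,\log(1/\eps)\bigr),
\]
where $|\Phi|$ is the bit length of the channel (Theorem~\ref{thm:two}).

For every fixed $k\ge3$ and $d_A\ge2$, achieving this running time is NP-hard, even for entanglement-breaking channels. Under the exponential time hypothesis (ETH), every algorithm with running time $\poly(|\Phi|)\,\eps^{-\alpha}$ has
\[
 \alpha\ge c\,kd_A
\]
for an absolute constant $c>0$ (Theorem~\ref{thm:time}).

In the same range, every SDP formulation in which the channel enters affinely has order $\eps^{-\Omega(kd_A)}$, already for $d_B$ polylogarithmic in $1/\eps$ (Theorem~\ref{thm:size}). This bound needs no complexity assumption, but it uses the main theorem of the recent preprint \cite{OAI}. Thus the exponent $kd_A$ of \cite{TT} is optimal up to a constant factor for three or more messages, while for two messages the dependence on accuracy can be improved exponentially.

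\subsection{Technical overview}

\emph{Rational dual fields.}
For two messages, the optimal dual field in \cite{TT} contains a matrix absolute value. We approximate it by a rational function of degree $O(\log^2(d_B/\eps))$. Its trace is a ratio of two polynomials in a bounded number of variables, which can be maximized in polynomial time.

\emph{Linear constraints from three outcomes.}
For hardness, we penalize three measurement operators for leaving prescribed subspaces, at two different strengths. The completeness relation of the measurement then reduces to a matrix equation $\Omega Y+Y^\dagger\Omega=\Upsilon$ with $\Omega$ diagonal. It is solvable exactly when the diagonal of $\Upsilon$ satisfies certain real linear conditions. These conditions encode a linear program.

\emph{Nonconvexity from the encoder.}
A classical part of the output holds the codewords near $k$ chosen states. Small displacements from these states contribute, at second order, a sum of $m=(k-2)(d_A-1)$ squares to the objective. Each square forces $N/m$ variables of the linear program to be Boolean, at precision $2^{-O(N/m)}$. All other steps lose only an absolute power of the precision, which gives an exponent linear in $m$.

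\subsection{Related work}

\emph{Channel coding.}
The closest results are \cite{TT} and \cite{DFKR}. The latter also gives an SDP hierarchy based on \cite{BBFS}. The hardness results in \cite{BF,DFKR}, like those for capacities in \cite{BS}, let the input dimension grow. We know of no earlier hardness result for $\Psucc$ at fixed input dimension, and of no earlier algorithm polynomial in both $d_B$ and $\log(1/\eps)$ for the contraction coefficient of general qubit-input channels.

\emph{Sources of the techniques.}
The rational approximation is a dyadic version of Newman's \cite{New}. Lemma~\ref{lem:lp} adapts the hardness proofs for quadratic programs with one negative eigenvalue by Pardalos and Vavasis \cite{PV} and Matsui \cite{Mat}. Large penalties and second-order perturbation are familiar from Hamiltonian gadgets \cite{KKR}.

\emph{Lower bounds for SDPs.}
We use the link between lifts and positive semidefinite (PSD) rank \cite{GPT}, with rank bounds from \cite{LRS,OAI}. See \cite{KL} for recent bounds on constraint satisfaction and \cite{GHR} for separable states. We prove no new rank bound. Our contribution here is to transfer such bounds to channels with fixed input dimension.

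\paragraph{Organization.}
Section~\ref{sec:bg} sets up the problem, and Section~\ref{sec:two} treats two messages. Section~\ref{sec:red} gives the reduction, and Section~\ref{sec:lower} derives the lower bounds. The appendix contains two facts from linear algebra.

\section{Background}\label{sec:bg}

\subsection{Problem statement}

A channel $\Phi$ is specified by its normalized Choi matrix $J(\Phi)$. In algorithmic statements its entries lie in $\Q(\ii)$, and we call such matrices rational. We number the messages $0,\dots,k-1$. By linearity, pure inputs suffice, so
\begin{equation}\label{eq:P}
 \Psucc(\Phi,k)=\max_{\phi,\Lambda}\ \frac1k\sum_{i=0}^{k-1}\phi_i^\dagger\Phi^*(\Lambda_i)\phi_i .
\end{equation}
Here the $\phi_i\in\C^{d_A}$ are unit vectors, $(\Lambda_i)$ is a POVM on $\C^{d_B}$, and $\Phi^*$ is the adjoint map. The trace-norm contraction coefficient satisfies $\etatr(\Phi)=2\Psucc(\Phi,2)-1$ \cite{DFKR}.

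The following standard net argument is our benchmark for running time.

\begin{proposition}\label{prop:net}
For fixed $k$ and $d_A$, one can compute $\Psucc(\Phi,k)$ within $\eps$ in time
\[
 \eps^{-k(d_A-1)}\poly\bigl(|\Phi|,\log(1/\eps)\bigr).
\]
\end{proposition}

\begin{proof}
Scale a vector so that its largest coordinate is $1$, and round the other coordinates to a grid of spacing $\Theta(\sqrt\eps)$. This gives $O(\eps^{-(d_A-1)})$ rays such that every unit vector has squared overlap at least $1-\eps/2$ with one of them. In an optimal code, $\phi_i$ is a top eigenvector of $\Phi^*(\Lambda_i)\succeq0$, so rounding loses at most $\eps/2$. For each $k$-tuple of rays, solve the discrimination SDP within $\eps/2$.
\end{proof}

\subsection{Semidefinite formulations}

A set has a \emph{lift of order $r$} if it is an affine image of an affine section of the cone of real PSD $r\times r$ matrices.

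\begin{definition}\label{def:form}
An \emph{$\eps$-accurate formulation} of order $r$ for $(k,d_A,d_B)$ is a set $\cS$ of pairs $(t,J)$, with a lift of order $r$, such that for every channel $\Phi$ with these dimensions,
\[
 t>\Psucc(\Phi,k)+\eps\ \Longrightarrow\ (t,J(\Phi))\in\cS\ \Longrightarrow\ t\ge\Psucc(\Phi,k).
\]
\end{definition}

The constraints of \cite{TT} are jointly affine in the bound $t$, the Choi matrix and the Gram matrices. Adding $t\ge0$ and $J\succeq0$ and eliminating the free variables gives a formulation of order $O(d_B\eps^{-kd_A})$ for fixed $k,d_A$.

The \emph{PSD rank} of a nonnegative matrix is the least $r$ for which its entries can be written as $\Tr(Y_iZ_j)$ with real PSD $r\times r$ matrices $Y_i,Z_j$. We use the following standard fact \cite{GPT}. If a set has a lift of order $r$, contains points $x_j$, and the affine functions $\ell_i$ are nonnegative on it, then $(\ell_i(x_j))$ has PSD rank at most $r+1$. Indeed, after restricting to the smallest face of the cone containing the section, SDP duality writes $\ell_i$ on the section as $\Tr(Y_i\,\cdot)+\mu_i$ with $Y_i\succeq0$ and $\mu_i\ge0$.

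\section{Two messages}\label{sec:two}

\begin{theorem}\label{thm:two}
For fixed $d_A$, both $\Psucc(\Phi,2)$ and $\etatr(\Phi)$ can be computed within additive error $\eps$ in deterministic time $\poly(|\Phi|,\log(1/\eps))$.
\end{theorem}

\begin{proof}
Let $x\in\R^{4d_A}$ list the real coordinates of $\phi_0,\phi_1$, and put $\Delta(x)=\Phi(\phi_0\phi_0^\dagger-\phi_1\phi_1^\dagger)$. By the Holevo--Helstrom theorem, $\etatr(\Phi)$ is the maximum of $\frac12\norm{\Delta(x)}_1$ over unit vectors $\phi_0,\phi_1$. For these, the spectrum of $\Delta(x)$ lies in $[-1,1]$.

Take $L=\lceil\log_2(2d_B/\eps)\rceil$ and define
\[
 p(t)=\prod_{j=0}^{L}(t+2^{-j})^{2L},\qquad
 a(t)=t\bigl(p(t)-p(-t)\bigr),\qquad b(t)=p(t)+p(-t).
\]
Then $b>0$ on $\R$, and $\varphi=a/b$ is even. For $t\in[0,1]$, the ratio $\varrho=p(-t)/p(t)$ lies in $[0,1]$, and
\[
 0\le t-\varphi(t)=\frac{2t\varrho}{1+\varrho}\le\min\{t,2\varrho\}.
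\]
If $t\ge2^{-L}$, some $j\le L$ satisfies $2^{-j}\le t\le2^{1-j}$, and the corresponding factor gives $\varrho\le9^{-L}$. Hence $0\le|t|-\varphi(t)\le2^{-L}$ on $[-1,1]$. For unit vectors it follows that
\[
 0\le\norm{\Delta(x)}_1-\Tr\varphi(\Delta(x))\le\eps/2 .
\]

Now $\Tr\varphi(\Delta(x))=g_1(x)/g_2(x)$, where
\[
 g_1=\Tr\bigl[a(\Delta)\operatorname{adj}b(\Delta)\bigr],\qquad g_2=\det b(\Delta)>0 .
\]
These are polynomials with real rational coefficients and degree $O(d_BL^2)$ in $4d_A$ variables. Exact evaluation on an integer grid, followed by interpolation, computes them in polynomial time.

Real solvability of $s$ polynomial equations and inequalities of degree $D$ in $v$ variables, with coefficients of bit length $\tau$, is decidable with $\tau^{O(1)}(sD)^{O(v)}$ bit operations \cite{Ren}. Apply this to the two sphere equations and $g_1-yg_2\ge0$. Bisection on $y$ finds the maximum of $g_1/g_2$ within $\eps/2$ in $O(\log(1/\eps))$ steps.
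\end{proof}

\section{Three or more messages}\label{sec:red}

Fix $k\ge3$ and $d=d_A\ge2$, and put $m=(k-2)(d-1)\ge kd/6$. Let $\cC$ be the set of all clauses with one, two or three literals on distinct variables among $N$ Boolean variables. For weights $w\in[0,1]^{\cC}$, let $u_w(b)$ be the total weight of the clauses violated by an assignment $b$, and let $u(w)=\min_bu_w(b)$.

\begin{theorem}\label{thm:red}
There is an absolute constant $C$ with the following property. For fixed $k\ge3$ and $d\ge2$, one can compute in time $\poly(N)$ rational numbers $p_0$ and $\gamma>0$ and a rational affine map $w\mapsto J(\Phi_w)$. For every $w\in[0,1]^{\cC}$, the map $\Phi_w$ is an entanglement-breaking channel with input dimension $d$ and output dimension $O(N^C)$, and
\begin{equation}\label{eq:red}
 \bigl|\Psucc(\Phi_w,k)-\bigl(p_0-\gamma u(w)\bigr)\bigr|\le\frac{\gamma}{100},
 \qquad \gamma^{-1}=O\bigl(N^C2^{CN/m}\bigr).
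\end{equation}
The implied constants depend only on $k$ and $d$.
\end{theorem}

Let $h=\lceil N/m\rceil$. A quantity is \emph{moderate} if it is at most $c(N2^h)^{C'}$, with $C'$ absolute and $c$ depending only on $k,d$. We write $O^*(x)$ for a term of norm at most a moderate multiple of $x$. All dimensions are polynomial in $N$, so the choice of norm is irrelevant.

We choose rational parameters $\theta,\delta,R,\kappa$ in this order, with $1/\theta$, $1/\delta$, $R$ and $1/\kappa$ moderate. A factor hidden in $O^*$ never depends on $w$ or on a parameter not yet fixed.

Number the $m$ pairs $(i,p)$ with $2\le i\le k-1$ and $1\le p\le d-1$ by $a\in[m]$. The first component $i(a)$ is the \emph{owner} of $a$.

\subsection{Encoding clauses in $m$ real parameters}

Define $f(y)=(5/4-1/y)^2$ for $y\ge4/5$, and $f(y)=0$ for $0\le y\le4/5$. This function is $4$-Lipschitz, and
\begin{equation}\label{eq:taylor}
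 f(1+t)=\tfrac1{16}+\tfrac t2+\tfrac{t^2}2+O(t^3).
\end{equation}

\begin{lemma}\label{lem:lp}
Let $\nu_1,\dots,\nu_m$ be positive rational constants, and put $F_*=\sum_a\nu_a/16$. One can construct a rational system $\mathsf Az=\mathsf a$ of $O(N^3)$ equations in $n=O(N^3)$ unknowns, a vector $c_w\in\R_+^n$ affine in $w$, and a rational $\beta>0$ with moderate inverse. All these data have bounded entries, and the function
\[
 F_w(z)=\sum_{a=1}^m\nu_af(z_a)-c_w^\top z
\]
has the following properties.
\begin{enumerate}
\item[(i)] For every $z\in\R^n_+$, we have $F_w(z)\le F_*-\beta u(w)+\beta/300+O^*(\norm{\mathsf Az-\mathsf a})$.
\item[(ii)] Some $z\in[0,2]^n$ with $\mathsf Az=\mathsf a$ and $z_1,\dots,z_m\ge1$ has $F_w(z)\ge F_*-\beta u(w)-\beta/300$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add unused Boolean variables so that there are $mh$ of them, and index them by $(a,j)\in[m]\times[h]$. Take nonnegative unknowns $z_a$, $b_{aj}$, $\pi_{ajl}$ for $j<l$, and $v_{\mathsf c}$ for $\mathsf c\in\cC$. Put
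\[
 x_a=\sum_j4^{-j}b_{aj},\qquad
 q_a=\sum_j16^{-j}b_{aj}+2\sum_{j<l}4^{-j-l}\pi_{ajl}.
\]
For a parameter $\theta\in(0,1)$, impose
\[
 z_a=1+\theta x_a,\qquad b_{aj}\le1,\qquad \pi_{ajl}\ge b_{aj}+b_{al}-1,\qquad
 v_{\mathsf c}\ge1-\sum_{\lambda\in\mathsf c}\lambda(b),
\]
where a literal $\lambda$ has value $b_{aj}$ or $1-b_{aj}$. Slack variables turn these constraints into $\mathsf Az=\mathsf a$. Set
\[
 \beta=\frac{\theta^2\,16^{-h}\min_a\nu_a}{12|\cC|},\qquad
 c_w^\top z=\frac12\sum_a\nu_a(\theta x_a+\theta^2q_a)+\beta\sum_{\mathsf c}w_{\mathsf c}v_{\mathsf c}.
\]
At a feasible point, \eqref{eq:taylor} gives
\begin{equation}\label{eq:Fw}
 F_w(z)=F_*-\frac{\theta^2}2\sum_a\nu_a(q_a-x_a^2)-\beta\sum_{\mathsf c}w_{\mathsf c}v_{\mathsf c}+O(\theta^3).
\end{equation}
Fix $\theta$ so that the last term is at most $\beta/300$ in absolute value. This is possible with $1/\theta$ moderate.

For (ii), take an optimal assignment $b$, let $\pi_{ajl}=b_{aj}b_{al}$, and let $v_{\mathsf c}$ indicate violation of $\mathsf c$. Then $q_a=x_a^2$, and all coordinates lie in $[0,2]$.

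For (i), first let $z$ be feasible. For $b,b'\in[0,1]$,
\[
 bb'-\max\{0,b+b'-1\}=\min\{bb',(1-b)(1-b')\}\le b(1-b).
\]
Since $2\sum_{l>j}4^{j-l}\le2/3$, it follows that
\[
 q_a-x_a^2=\sum_j16^{-j}b_{aj}(1-b_{aj})-2\sum_{j<l}4^{-j-l}(b_{aj}b_{al}-\pi_{ajl})
 \ge\frac{16^{-h}}3\sum_jb_{aj}(1-b_{aj}).
\]
Put $\chi=\sum_{a,j}b_{aj}(1-b_{aj})$. The second term of \eqref{eq:Fw} is thus at most $-2\beta|\cC|\chi$. Round $b$ to a nearest assignment. Each coordinate moves by at most $2b_{aj}(1-b_{aj})$, so each clause violated after rounding has $v_{\mathsf c}\ge1-2\chi$. Hence $\sum w_{\mathsf c}v_{\mathsf c}\ge u(w)-2|\cC|\chi$, which proves (i) at feasible points.

For general $z\ge0$, truncate $b$ at $1$, raise $\pi$ and $v$ as needed, and recompute the $z_a$ and the slacks. This reaches a feasible point by a move of size $O^*(\norm{\mathsf Az-\mathsf a})$. Finally, $F_w$ has a moderate Lipschitz constant.
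\end{proof}

\subsection{Enforcing linear constraints with three outcomes}

A \emph{decomposition} of a matrix $G\succeq0$ is a tuple $M=(M_0,\dots,M_{k-1})$ of PSD matrices with sum $G$. By Lemma~\ref{lem:factor}, decompositions are linear images of POVMs. We construct $G$ and a linear penalty so that decompositions with small penalty encode solutions of $\mathsf Az=\mathsf a$.

\medskip\noindent\textbf{The constraints.}
For a Hermitian $n\times n$ matrix $Z$, consider the conditions $\re Z_{jl}=0$ for $j<l$, together with $\re(\mathbf 1^\top Z\mathsf A^\top)=\mathsf a^\top$. List them as
\[
 \re(\alpha_s^\top Z\alpha_s')=\zeta_s,\qquad s\in[q],
\]
with real vectors $\alpha_s,\alpha_s'$. They say that $\re Z$ is diagonal and that its diagonal $z$ solves $\mathsf Az=\mathsf a$. If they hold up to $O^*(\delta)$, then $\mathsf Az-\mathsf a=O^*(\delta)$.

Put $\omega_s=1+\ii s$ and $\Omega=\diag(\omega_s)$. Let $S_1$ and $S_2$ be the $q\times n$ matrices with rows $\ii\bar\omega_s^{-1}\alpha_s^\top$ and $\alpha_s'^\top$, and let $K=\diag(\ii\bar\omega_s^{-1}\zeta_s)$. The conditions become
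\begin{equation}\label{eq:cond}
 \im\bigl[\bar\omega_s(K-S_1ZS_2^\dagger)_{ss}\bigr]=0,\qquad s\in[q].
\end{equation}

\medskip\noindent\textbf{The matrix and the penalty.}
Work in $\C^n\oplus\C^m\oplus\C^q\oplus\C^q\oplus\C^q$, and write $E,E',P_0,P_1,P_2$ for the five isometric inclusions. The columns of $E$ and $E'$ are $e_j$ and $e_a'$. Let $\Pi$ consist of the first $m$ columns of $I_n$. Define
\[
 V=E+P_1S_1+P_2S_2,\qquad \widetilde P_i=P_i-ES_i^\dagger\quad(i=1,2),
\]
so that $V^\dagger\widetilde P_i=0$, and
\begin{align*}
 B_0&=P_1\Omega+P_2\bar\Omega,& B_1&=P_2-P_0,& B_2&=P_1-P_0,\\
 U_0&=\widetilde P_1\Omega-\widetilde P_2\bar\Omega,& U_1&=P_2+P_0,& U_2&=P_1+P_0.
\end{align*}
Note that $U_i^\dagger B_i=0$ and $U_i^\dagger P_i=0$. For small $\delta>0$, put $g=\delta^{-4}$ and $\tau=\tau_0\delta^4$, where the moderate number $\tau_0$ is specified below and is independent of $\delta$. Set
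\begin{align}
 G={}&3VV^\dagger+\tfrac54E'E'^\dagger
 +\bigl[V\Pi E'^\dagger+P_1(K-3S_1S_2^\dagger)P_2^\dagger+\hc\bigr]\notag\\
 &+g\sum_{i=0}^2P_iP_i^\dagger+\tau\Bigl(EE^\dagger+\sum_{i=0}^2B_iB_i^\dagger\Bigr),\label{eq:G}
\end{align}
where $\hc$ denotes the adjoint of the other terms in the bracket. Define
\begin{align*}
 W_0&=\delta^{-3}(\widetilde P_1\widetilde P_1^\dagger+\widetilde P_2\widetilde P_2^\dagger)+\delta^{-7}U_0U_0^\dagger,\\
 W_1&=\delta^{-3}(P_0P_0^\dagger+P_2P_2^\dagger)+\delta^{-7}U_1U_1^\dagger,\\
 W_2&=\delta^{-3}(P_0P_0^\dagger+P_1P_1^\dagger+EE^\dagger)+\delta^{-7}U_2U_2^\dagger .
\end{align*}
These three matrices vanish on the range of $E'$. For a decomposition $M$, write $\widehat M_0=M_0$, $\widehat M_1=M_1$ and $\widehat M_2=\sum_{i\ge2}M_i$. Put
\[
 z_j(M)=e_j^\dagger M_0e_j,\qquad \xi_{ia}=e_a'^\dagger M_ie_a',\qquad
 \pen(M)=\sum_{i=0}^2\Tr W_i\widehat M_i+\delta^{-3}\sum_a\sum_{i\notin\{0,i(a)\}}\xi_{ia}.
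\]
Since $e_a'^\dagger Ge_a'=5/4$, we have $0\le\xi_{ia}\le5/4$.

\begin{lemma}\label{lem:gadget}
For a suitable $\tau_0$, the following hold whenever $1/\delta$ exceeds a moderate threshold.
\begin{enumerate}
\item[(i)] Let $z\in[0,2]^n$ satisfy $\mathsf Az=\mathsf a$ and $z_1,\dots,z_m\ge1$. Then $G\succeq0$, and $G$ has a decomposition with $z(M)=z$, $\pen(M)=O^*(\delta)$ and $\xi_{i(a),a}^2=f(z_a)$. Moreover, $\xi_{ia}=0$ for $i\notin\{0,i(a)\}$, and $M_i$ is supported on the range of $E'$ for $i\ge3$.
\item[(ii)] If $\pen(M)\le1/\delta$, then $z=z(M)$ satisfies $\mathsf Az-\mathsf a=O^*(\delta)$ and $\xi_{i(a),a}^2\le f(z_a)+O^*(\delta)$. Moreover, $\xi_{ia}\le\delta^2$ for $i\notin\{0,i(a)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Z=\diag(z)$ and $D=3I-Z\succeq0$. We first solve
\begin{equation}\label{eq:sylv}
 \Omega Y+Y^\dagger\Omega=K-S_1ZS_2^\dagger .
\end{equation}
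For $s<t$, entry $(s,t)$ and the conjugate of entry $(t,s)$ form a linear system in $Y_{st}$ and $\overline{Y_{ts}}$. Its determinant is $\omega_s\bar\omega_t-\omega_t\bar\omega_s=2\ii(s-t)$. The left side of entry $(s,s)$ is $2\omega_s\re Y_{ss}$, so that equation is solvable by \eqref{eq:cond}. Hence there is a solution of moderate norm.

For matrices $P,B,X$ of compatible sizes, put
\[
 \mathcal G(P,B,X)=gPP^\dagger+PXB^\dagger+BX^\dagger P^\dagger+\tau BB^\dagger .
\]
This is PSD when $\norm X_\infty^2\le g\tau=\tau_0$. Let $T_i=\sum_{a:\,i(a)=i}(5/4-1/z_a)e_a'e_a'^\dagger$, and define
\begin{align*}
 M_0&=\begin{pmatrix}V&E'\end{pmatrix}
 \begin{pmatrix}Z&\Pi\\ \Pi^\dagger&\diag(1/z_a)_{a\le m}\end{pmatrix}
 \begin{pmatrix}V&E'\end{pmatrix}^\dagger+\mathcal G(P_0,B_0,Y^\dagger),\\
 M_1&=(E+P_1S_1)D(E+P_1S_1)^\dagger+\mathcal G(P_1,B_1,\Omega Y),\\
 M_2&=P_2S_2DS_2^\dagger P_2^\dagger
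 +\mathcal G\Bigl(P_2,\begin{pmatrix}B_2&E\end{pmatrix},\begin{pmatrix}\bar\Omega Y&S_2D\end{pmatrix}\Bigr)+T_2,
\end{align*}
with $M_i=T_i$ for $i\ge3$. The three arguments $X$ have moderate norm, uniformly in $z$. A moderate $\tau_0$ therefore makes all the $M_i$ PSD.

In $\sum_iM_i$, the terms involving $D$ add up to
\[
 VDV^\dagger-[P_1S_1DS_2^\dagger P_2^\dagger+\hc],
\]
and those involving $Y$ add up to
\[
 [B_0YP_0^\dagger+P_1\Omega YB_1^\dagger+P_2\bar\Omega YB_2^\dagger+\hc]
 =[P_1(\Omega Y+Y^\dagger\Omega)P_2^\dagger+\hc].
\]
Using \eqref{eq:sylv} and $Z+D=3I$, we obtain $\sum_iM_i=G$.

We have $\widehat M_iU_i=0$ for $i=0,1,2$. Only the terms with coefficient $\tau$ contribute to the rest of the penalty, so $\pen(M)=O^*(\delta^{-3}\tau)=O^*(\delta)$. The other claims follow from the formulas.

(ii) Write $|X|_i=(\Tr X^\dagger\widehat M_iX)^{1/2}$, so that the Frobenius norm of $X^\dagger\widehat M_iX'$ is at most $|X|_i|X'|_i$. The bound on the penalty gives
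\[
 |\widetilde P_1|_0,\ |\widetilde P_2|_0,\ |P_0|_1,\ |P_2|_1,\ |E'|_1,\ |P_0|_2,\ |P_1|_2,\ |E|_2\le\delta,
 \qquad |U_i|_i\le\delta^3,
\]
and also the stated bound on $\xi_{ia}$. From $\widehat M_i\preceq G$ we get $|E|_i,|E'|_i=O^*(1)$ and $|P_i|_i=O^*(\delta^{-2})$. Write $\approx$ for equality up to $O^*(\delta)$. In particular,
\begin{equation}\label{eq:hard}
 P_i^\dagger\widehat M_iU_i\approx0,\qquad i=0,1,2 .
\end{equation}

Let $Y_i=P_1^\dagger\widehat M_iP_2$ for $i=1,2$. By \eqref{eq:G}, $\widetilde P_1^\dagger GP_0\approx0$. The bounds above give $\widetilde P_1^\dagger\widehat M_2P_0\approx0$ and $E^\dagger M_1P_0\approx0$. Together with \eqref{eq:hard} for $i=1$, these yield
\[
 \widetilde P_1^\dagger M_0P_0\approx-P_1^\dagger M_1P_0\approx Y_1 .
\]
Exchanging the indices $1$ and $2$ gives $\widetilde P_2^\dagger M_0P_0\approx Y_2^\dagger$. Now \eqref{eq:hard} for $i=0$ implies $\bar\Omega Y_1\approx\Omega Y_2^\dagger$. On the diagonal, $\bar\omega_s(Y_1)_{ss}$ and $\bar\omega_s(Y_2)_{ss}$ are therefore approximately conjugate, so
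\[
 \im\bigl[\bar\omega_s(Y_1+Y_2)_{ss}\bigr]\approx0 .
\]
Put $Z=E^\dagger M_0E$. Since $P_1^\dagger GP_2\approx K$ and $P_i=ES_i^\dagger+\widetilde P_i$,
\[
 Y_1+Y_2=P_1^\dagger(G-M_0)P_2\approx K-S_1ZS_2^\dagger .
\]
Thus \eqref{eq:cond} holds up to $O^*(\delta)$, and $\mathsf Az\approx\mathsf a$.

Finally, $e_a^\dagger Ge_a'=1$, while $e_a^\dagger\widehat M_ie_a'\approx0$ for $i=1,2$. Hence $e_a^\dagger M_0e_a'\approx1$. Positivity of $M_0$ gives
\[
 z_a\bigl(5/4-\xi_{i(a),a}\bigr)\ge z_a\xi_{0a}\ge1-O^*(\delta).
\]
For small $\delta$ this forces $z_a\ge2/5$. It then gives $0\le\xi_{i(a),a}\le5/4-1/z_a+O^*(\delta)$, which proves the remaining claim.
\end{proof}

\subsection{Construction of the channel}

The penalties must now arise from a single linear map evaluated at $k$ input states. We use states that form a pyramid in the Bloch ball of $\operatorname{span}\{\ket0,\ket1\}$.

\medskip\noindent\textbf{Reference states.}
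Let $\psi_0=\ket0$. For $1\le i\le k-1$, put
\[
 t_i=i-1,\qquad n_i=1+t_i^2+t_i^4,\qquad \psi_i=n_i^{-1/2}\bigl((t_i+\ii t_i^2)\ket0+\ket1\bigr).
\]
These are distinct rays with rational projectors, and $\psi_1=\ket1$. Define the following matrices on $\operatorname{span}\{\ket0,\ket1\}$, extended by zero to $\C^d$:
\[
 L_0=\begin{pmatrix}1&-\ii\\ \ii&0\end{pmatrix},\qquad
 L_i=n_{k-1}\begin{pmatrix}0&-t_i+\ii/2\\-t_i-\ii/2&t_i^2\end{pmatrix}\quad(i\ge1).
\]
Write $\ell_i(l)=\psi_l^\dagger L_i\psi_l$. For $i,l\ge1$, direct computation gives $\ell_0(l)=(t_l^4-t_l^2)/n_l$ and $\ell_i(l)=n_{k-1}(t_l-t_i)^2/n_l$. Thus all these expectations are nonnegative, and for $i\ge1$,
\begin{equation}\label{eq:ell}
 \ell_0(0)=1,\quad \ell_0(1)=\ell_0(2)=0,\quad \ell_i(0)=\ell_i(i)=0,\quad \ell_i(l)\ge1\ \text{ if }l\notin\{0,i\}.
\end{equation}

For $a=(i,p)$, set $X_a=-L_i$ if $p=1$, and $X_a=\ket1\bra p+\ket p\bra1$ if $p\ge2$. Then $\psi_l^\dagger X_a\psi_l\le0$ for all $l$, with equality for $l\in\{0,i(a)\}$. For a fixed owner $i$, the vectors $X_a\psi_i$ are nonzero, mutually orthogonal, and orthogonal to $\psi_i$. We apply Lemma~\ref{lem:lp} with $\nu_a=\norm{X_a\psi_{i(a)}}^2$, and construct $G$ from the resulting system.

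\medskip\noindent\textbf{The linear map.}
For a matrix $M$ of the same size as $G$, define
\begin{align*}
 \Gamma_w(M)={}&-\Tr\bigl[(W_0+E\diag(c_w)E^\dagger)M\bigr]L_0-\Tr[W_1M]\,L_2-\Tr[W_2M]\,L_1\\
 &-\delta^{-3}\sum_a(e_a'^\dagger Me_a')L_{i(a)},\\
 \Xi(M)={}&\sum_a(e_a'^\dagger Me_a')X_a .
\end{align*}
For a parameter $R>0$, put $\Psi_w=\Gamma_w+R\,\Xi$. On decompositions of $G$, consider the objective
\[
 \mathcal F_w(M)=\sum_{i=0}^{k-1}\psi_i^\dagger\Psi_w(M_i)\psi_i
 +\sum_{i\ge2}\norm{(I-\psi_i\psi_i^\dagger)\,\Xi(M_i)\psi_i}^2 .
\]

\begin{lemma}\label{lem:value}
One can fix $\delta$, with $1/\delta$ moderate, so that for all $w$ and all $R>0$,
\[
 \bigl|\max_M\mathcal F_w(M)-F_*+\beta u(w)\bigr|\le2\beta/300 .
\]
\end{lemma}

\begin{proof}
The contribution of $R\,\Xi$ to the first sum is nonpositive. By \eqref{eq:ell}, that sum is therefore at most $-c_w^\top z(M)-\pen(M)$. The second sum is $O(1)$. If $\pen(M)>1/\delta$ and $\delta$ is small, it follows that $\mathcal F_w(M)<F_*-\beta u(w)$.

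Otherwise Lemma~\ref{lem:gadget}(ii) applies. The second sum is then
\[
 \sum_a\nu_a\xi_{i(a),a}^2+O^*(\delta)\le\sum_a\nu_af(z_a)+O^*(\delta).
\]
Lemma~\ref{lem:lp}(i) gives $\mathcal F_w(M)\le F_*-\beta u(w)+\beta/300+O^*(\delta)$.

Conversely, apply Lemma~\ref{lem:gadget}(i) to the point $z$ of Lemma~\ref{lem:lp}(ii). The contribution of $R\,\Xi$ is now zero. By \eqref{eq:ell} and the support conditions, the first sum equals
\[
 -c_w^\top z-\Tr W_0M_0-\ell_2(1)\Tr W_1M_1-\ell_1(2)\Tr W_2M_2=-c_w^\top z-O^*(\delta).
\]
The second sum equals $\sum_a\nu_af(z_a)$. Choose $\delta$ so that both $O^*(\delta)$ errors are at most $\beta/300$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
With $\Sigma=\ket0\bra0-\ket1\bra1$, define
\[
 Q_0=R^5\Sigma,\qquad Q_i=R^2\psi_i\psi_i^\dagger\quad(i\ge2),\qquad
 Q_1=-R^5\Sigma-\Psi_w(G)-\sum_{i\ge2}Q_i .
\]
The numbers $\lambda_i=\psi_i^\dagger Q_i\psi_i$ do not depend on $w$, because $\ell_0(1)=0$.

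By Lemma~\ref{lem:factor}, write $G=TT^\dagger$, where $T$ is rational and has $n'$ columns. The matrix $G$ does not depend on $w$, and $n'$ is bounded by a polynomial in $N$ of absolute degree. Take the output space to be $\C^k\oplus\C^{n'}$, so that $d_B=k+n'$. For an operator $\Lambda$ on this space, with compression $\Lambda'$ to the second summand, put
\[
 \Theta_w(\Lambda)=\sum_{l=0}^{k-1}\Lambda_{ll}Q_l+\Psi_w(T\Lambda'T^\dagger),\qquad
 \Phi_w^*(\Lambda)=\frac{\Tr\Lambda}{d_B}I+\kappa\,\Theta_w(\Lambda).
\]
The map $\Theta_w$ preserves Hermiticity and is affine in $w$. By the choice of $Q_1$ it satisfies $\Theta_w(I)=0$, so $\Phi_w$ preserves the trace.

Once a moderate $R$ is fixed, $d_Ad_BJ(\Phi_w)=I+O^*(\kappa)$. A Hermitian bipartite matrix within Frobenius distance $1$ of $I$ is PSD and separable \cite{GB}. We can therefore fix $\kappa$, with moderate inverse, so that every $\Phi_w$ is an entanglement-breaking channel \cite{HSR}.

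By \eqref{eq:P} and Lemma~\ref{lem:factor}, $k\Psucc(\Phi_w,k)=1+\kappa\mathcal V$, where
\begin{equation}\label{eq:V}
 \mathcal V=\max_{\phi}\Bigl[\sum_l\max_i\phi_i^\dagger Q_l\phi_i+\max_M\sum_i\phi_i^\dagger\Psi_w(M_i)\phi_i\Bigr].
\end{equation}
In what follows $R$ exceeds a moderate threshold. We have $\Psi_w(M)=O^*(R)$ for $0\preceq M\preceq G$. Also, for every unit vector $\phi$,
\[
 \phi^\dagger Q_l\phi\le\lambda_l+1-R^2\bigl(1-|\psi_l^\dagger\phi|^2\bigr).
\]
This is immediate for $l\ne1$. For $l=1$, apply Lemma~\ref{lem:pert} to $Q_1+R^2(I-\psi_1\psi_1^\dagger)=-R^5\Sigma+O^*(R^2)$.

The choice $\phi_i=\psi_i$ shows that $\mathcal V\ge\sum_l\lambda_l-O^*(R)$. At an optimum of \eqref{eq:V}, the index $i$ selected by $l$ must therefore satisfy $1-|\psi_l^\dagger\phi_i|^2=O^*(1/R)$. The rays $\psi_l$ are fixed and distinct, so different $l$ select different $i$. After relabelling the messages, we obtain
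\[
 \mathcal V=\max_M\sum_i\lmax\bigl(Q_i+\Psi_w(M_i)\bigr).
\]

We expand each term using Lemma~\ref{lem:pert}. For $i\in\{0,1\}$, the matrix is $\pm R^5\Sigma+O^*(R^2)$, so the term equals $\lambda_i+\psi_i^\dagger\Psi_w(M_i)\psi_i+O^*(1/R)$. For $i\ge2$, it is $R^2\psi_i\psi_i^\dagger+R\,\Xi(M_i)+O^*(1)$, so the term equals
\[
 \lambda_i+\psi_i^\dagger\Psi_w(M_i)\psi_i+\norm{(I-\psi_i\psi_i^\dagger)\,\Xi(M_i)\psi_i}^2+O^*(1/R).
\]
Thus $\mathcal V=\sum_l\lambda_l+\max_M\mathcal F_w(M)+O^*(1/R)$. Fix a moderate $R$ that makes this error at most $\beta/300$. Lemma~\ref{lem:value} now proves \eqref{eq:red} with
\[
 p_0=\frac{1+\kappa(F_*+\sum_l\lambda_l)}k,\qquad \gamma=\frac{\kappa\beta}k .
\]
The number $1/\gamma$ is moderate. All data are rational and are computed in time $\poly(N)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Running time}

ETH asserts that, for some $s>0$, no algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$ \cite{IP}.

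\begin{theorem}\label{thm:time}
Fix $k\ge3$ and $d_A\ge2$. Given a channel $\Phi$ and a number $\eps$ in binary, computing $\Psucc(\Phi,k)$ within $\eps$ is NP-hard. Under ETH, there is $c>0$, independent of $k$ and $d_A$, such that this cannot be done in time $\poly(|\Phi|)\,\eps^{-\alpha}$ for any $\alpha<ckd_A$. Both statements hold even for entanglement-breaking channels.
\end{theorem}

\begin{proof}
Let $w$ be the indicator vector of the clauses of a formula. Then $u(w)=0$ if the formula is satisfiable, and $u(w)\ge1$ otherwise. By \eqref{eq:red}, accuracy $\eps=\gamma/4$ distinguishes the two cases. This proves NP-hardness. An algorithm with exponent $\alpha$ would decide 3-SAT in time $\poly(N)\,2^{\alpha CN/m}$. ETH thus forces $\alpha\ge sm/C\ge skd_A/(6C)$.
\end{proof}

Together with Proposition~\ref{prop:net}, this places the optimal exponent between $ckd_A$ and $k(d_A-1)$ under ETH. We do not determine its exact value. That proposition also shows that, unless $\mathrm P=\mathrm{NP}$, the problem is not NP-hard at inverse-polynomial accuracy.

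\begin{remark}
Noncommuting outputs are essential. Suppose $\Phi$ measures a POVM $(E_y)$ and outputs $y$, with $k$ and $d_A$ fixed. The hyperplanes $\Tr E_y(\rho_i-\rho_j)=0$ divide the space of encoders $(\rho_i)$ into polynomially many faces, and each face determines a maximum-likelihood decoder. For each decoder, the best success probability is an average of $k$ largest eigenvalues. Such channels can therefore be handled in time $\poly(|\Phi|,\log(1/\eps))$.
\end{remark}

\subsection{SDP size at a prescribed accuracy}

Because $\Phi_w$ is affine in $w$, the reduction also transfers PSD rank bounds.

\begin{proposition}\label{prop:rank}
In the setting of Theorem~\ref{thm:red}, suppose there is an $\eps$-accurate formulation of order $r$ with $\eps\le\gamma/100$. Then the matrix with entries $u_w(b)-u(w)+1/20$, indexed by $w\in[0,1]^{\cC}$ and $b\in\{0,1\}^N$, has PSD rank at most $r+2|\cC|+1$.
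\end{proposition}

\begin{proof}
If $\cS$ is the formulation, then the set
\[
 \mathcal K=\bigl\{(t,w):\ w\in[0,1]^{\cC},\ (p_0-\gamma t,J(\Phi_w))\in\cS\bigr\}
\]
has a lift of order $r+2|\cC|$. By \eqref{eq:red}, it contains every point $(u(w)-3/100,\,w)$, and each of its points satisfies $t\le u(w)+1/100$. For every $b$, the affine function $(t,w)\mapsto u_w(b)+2/100-t$ is therefore nonnegative on $\mathcal K$. Evaluating these functions at those points gives the stated matrix.
\end{proof}

We use the following theorem of \cite{OAI}. For fixed $0<\rho<1$ and even $n\to\infty$, consider the matrix indexed by odd vertex sets $U$ and perfect matchings $\mathsf M$ of $K_n$, with entries $|\mathsf M\cap\delta(U)|-1+\rho$, where $\delta(U)$ is the edge cut of $U$. This matrix has real PSD rank $2^{\Omega(n)}$.

\begin{theorem}\label{thm:size}
There is an absolute constant $c>0$ with the following property. Fix $k\ge3$ and $d_A\ge2$. For all sufficiently small $\eps$, there is $d_B\le(\log(1/\eps))^{O(1)}$ such that every $\eps$-accurate formulation for $(k,d_A,d_B)$ has order at least $\eps^{-ckd_A}$.
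\end{theorem}

\begin{proof}
Let $n$ be the largest even integer at most $\frac m{3C}\log_2(1/\eps)$, and put $N=2n$. By \eqref{eq:red}, $\gamma\ge100\eps$ for small $\eps$. The output dimension in Theorem~\ref{thm:red} is $O(N^C)$.

Call the variables $b_1,\dots,b_n,b_1',\dots,b_n'$. For a perfect matching $\mathsf M$, give weight one to the clauses expressing
\[
 b_1'=b_1,\qquad b_j'=b_{j-1}'\oplus b_j\quad(2\le j\le n),\qquad b_n'=1,
\]
and to the two clauses expressing $b_i=b_j$ for each edge $ij\in\mathsf M$. Give all other clauses weight zero. No assignment satisfies all these clauses, since $\sum_jb_j$ would be both odd and even.

An odd set $U$, extended by its partial parities, violates exactly $|\mathsf M\cap\delta(U)|$ clauses. Taking a singleton shows that $u(w)=1$. Hence the matrix of Proposition~\ref{prop:rank} contains the matching matrix with $\rho=1/20$. It follows that $r\ge2^{\Omega(n)}-O(n^3)\ge\eps^{-ckd_A}$ for small $\eps$.
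\end{proof}

\begin{remark}
A weaker conclusion is independent of \cite{OAI}. Consider Max 3-SAT instances $\mathfrak I$ in which at most a fraction $0.9$ of the clauses is satisfiable, and let $\mathfrak I(b)$ be the fraction satisfied by $b$. By \cite[Theorem 1.5 and Proposition 1.13]{LRS}, the matrix $(0.95-\mathfrak I(b))$ has PSD rank $N^{\Omega(\log N/\log\log N)}$. Taking $w$ to be the clause frequencies, this matrix is a submatrix of the one in Proposition~\ref{prop:rank} plus the nonnegative term $u(w)-0.1$, which has rank at most one. So for fixed $k\ge3$ and $d_A\ge2$, no family of formulations has order $\poly(d_B,\log(1/\eps))$.
\end{remark}

\appendix
\section{Two facts from linear algebra}

\begin{lemma}\label{lem:factor}
Given a rational matrix $G\succeq0$, one can compute in polynomial time a rectangular rational matrix $T$ with $G=TT^\dagger$. The decompositions of $G$ are exactly the tuples $(T\Lambda_iT^\dagger)_i$, where $(\Lambda_i)$ is a POVM.
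\end{lemma}

\begin{proof}
Gaussian elimination writes $G=\sum_j\mu_jv_jv_j^\dagger$ with rational vectors $v_j$ and rational $\mu_j>0$. Write $\mu_j=ab/b^2$ with positive integers $a,b$, expand $ab$ in binary, and use $2^l=|(1+\ii)^l|^2$. The resulting multiples of the $v_j$ are the columns of $T$.

Every POVM clearly gives a decomposition. Conversely, in a decomposition each $M_i\preceq G$ has range contained in that of $T$. With $T^+$ the pseudoinverse, take $\Lambda_i=T^+M_i(T^+)^\dagger+(I-T^+T)/k$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $Q$ be Hermitian, with a simple largest eigenvalue $\lambda$, unit eigenvector $\psi$, and spectral gap at least $\rho$. If $X$ is Hermitian and $\norm X_\infty\le\rho/4$, then
\[
 \lmax(Q+X)=\lambda+\psi^\dagger X\psi+e,\qquad 0\le e\le2\norm X_\infty^2/\rho .
\]
If $Q=\rho\psi\psi^\dagger$, then $e=\norm{(I-\psi\psi^\dagger)X\psi}^2/\rho+O(\norm X_\infty^3/\rho^2)$.
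\end{lemma}

\begin{proof}
Put $\mu=\lmax(Q+X)$ and $v=(I-\psi\psi^\dagger)X\psi$. Let $H$ be the compression of $\mu I-Q-X$ to $\psi^\perp$. Since $|\mu-\lambda|\le\norm X_\infty$, we have $H\succeq(\rho/2)I$. The matrix $\mu I-Q-X$ is singular, so its Schur complement vanishes, giving $e=v^\dagger H^{-1}v$. In the special case, $H=\rho I+O(\norm X_\infty)$.
\end{proof}

\end{document}
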